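# The Price of a Virtual Ring in Multiple-Copy File Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kurose and Simha proposed storing $m$ copies of a divisible file by ordering the nodes of a network in a *virtual ring* and laying the copies end to end around it. We determine, up to a universal constant, what this layout costs for every ordering of every network with symmetric link costs. The layout is compared with arbitrary replication or MDS coding of the same total size, and it must reproduce the load at every node, so that queueing delay is unchanged. Accesses are reads, uniform over the records, and may be sent to any holder of the record. The shares of the nodes may depend on the workload.

The worst-case ratio of communication costs is $\Theta(1+\chi)$, where $\chi$ measures how far apart two close pairs of nodes can be while interleaved on the ring. A ring chosen to suit the workload loses a factor of at most 9. On a physical ring nothing is lost on any link. On a unidirectional physical ring with the original forwarding rule and convex delay costs, the cost is a convex function of the loads, although it need not be convex in the shares.

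## 1. Introduction

When one copy of a file is divided among the nodes of a network, the sizes of the fragments determine the cost of using it. With several copies their contents matter too. Two neighbouring halves form a complete file only if they are different halves.

Kurose and Simha [12] met this difficulty in extending their microeconomic allocation algorithm to multiple copies. They removed it by imposing a cyclic order on the nodes and laying the copies end to end, so that sizes again determine contents. They adopted this virtual ring for tractability and noted that it might be too restrictive. We ask *how much it gives away, and what property of the ordering decides the loss.*

We compare the layout with schemes that place arbitrary fragments, plain or coded, at arbitrary nodes. Since a small increase in load can make queueing delay infinite, the ring must match the competing scheme's load at every node exactly. The *price* of the ring is the worst-case factor by which it must then increase communication cost.

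Our main result is that four nodes and two copies exhibit the price of any ring, up to a constant. Suppose that $a$ is close to $b$, that $u$ is close to $v$, and that the two pairs are far apart. If the ring visits them in the order $a,u,b,v$, it cannot divide one copy evenly within each pair. We show that this is essentially the only obstruction, whatever the number of nodes, the number of copies or the access rates.

The table lists our bounds for $N$ nodes. Throughout, the shares may depend on the workload, and a read may be sent to any node that holds the record.

| Network and choice of ring | Price |
|---|---|
| Any network, any given ring | $\Theta(1+\chi)$, with $\chi$ defined in (3) |
| Path or cycle, physical order | exactly 1 |
| Outerplanar network, outerplanar order | $O(1)$ for all link costs |
| Worst network, ring chosen for the workload | between 2 and 9 |
| Worst network, best random ring drawn independently of the workload | $\Theta(\log N)$ in expectation |
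| Worst network, best fixed ring | $\Theta(N)$ |

Section 2 reviews earlier work and section 3 formulates the model. Section 4 treats arbitrary networks, section 5 treats physical rings, and section 6 lists open problems. Formal statements and proofs are in the appendix.

## 2. Earlier Work on Placing Fragments

The end-to-end layout is the device known in statistics as systematic sampling [14]. It has also been used to fill caches with prescribed probabilities [4].

Naor and Roth [15] used coding to minimize storage when each node must recover a file from its neighbours. Lu, Guang and Fu [13] found the minimum retrieval bandwidth on a unidirectional ring with equal storage at all nodes, and attained it with codes. Acharya, Kumar and Cadambe [1] studied when uncoded placements minimize latency. Recently Pathegama and Cadambe [17] showed that they do so on weighted trees, and that the periodic placement does so on a weighted cycle whose nodes have equal shares totalling a whole number of copies. This last result is the closest to our theorem for physical rings. These works place no constraint on server loads. We also require a whole number of copies, but we allow unequal shares and arbitrary rates, preserve every load, and control every link.

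For arbitrary networks we know of no earlier bound on the cost of the layout. Asking for one ordering that serves all workloads is in the spirit of universal travelling salesman tours [10]. We use known results on the $k$-median relaxation [2] [5] and on random tree embeddings [9].

Our main tool is a noncrossing substitute for the assignment of nodes to their nearest centers. It is related to work of Davies [7], and of Chang, Conroy, Tan and Zheng [6], on approximating intersection graphs of curves by planar graphs. In particular, Davies partitions outerstring arrangements into connected pieces of bounded diameter. Lemma 4 is a statement of that kind for chords with prescribed centers, and we prove it directly. Lemma 5 extends it to arbitrary distances, with a separate guarantee for each node at its own scale. Its device of stopping a segment at an earlier one is borrowed from motorcycle graphs [8].

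## 3. Model Formulation

The network is a connected graph on $N\ge2$ nodes with positive, symmetric link costs, and $d(i,j)$ is the cost of a cheapest path. The file is the interval $[0,1)$ of records. All accesses are reads, distributed uniformly over the records. A *workload* consists of access rates $\lambda_i\ge0$, with total $\lambda>0$, and an integer number of copies $m\ge1$.

A *fractional scheme* is given by the following quantities.

- $x_j$, the amount stored at node $j$, called its *share*.
- $f_{ij}$, the fraction of its data that node $i$ reads from node $j$.

They must satisfy

$$\sum_j x_j=m,\qquad 0\le f_{ij}\le x_j,\qquad \sum_j f_{ij}=1. \tag{1}$$

Every placement of plain fragments satisfies (1), under any rule for directing accesses. Conversely, every rational solution of (1) is realized by applying a maximum distance separable (MDS) code to each record, if work is charged in proportion to the data read.

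The *load* at node $j$, the *communication cost* and the *total cost* are

$$\Lambda_j=\sum_i\lambda_if_{ij},\qquad D=\sum_{i,j}\lambda_if_{ij}\,d(i,j),\qquad C=D+\sum_j g_j(\Lambda_j). \tag{2}$$

Here $g_j\ge0$ is a delay cost. The M/M/1 model of [12] corresponds to $g_j(\Lambda)=k\Lambda/(\mu_j-\Lambda)$, taken to be infinite when $\Lambda\ge\mu_j$.

A *ring* $\sigma$ is a cyclic order of the nodes. We number them $1,\dots,N$ in this order and extend the indices periodically. A *layout* is a nondecreasing sequence of real boundaries $y_j$ with $y_{j+N}=y_j+m$. Picture a circular tape of length $m$ whose position $p$ carries the record $p \bmod 1$. Node $j$ holds the positions $[y_{j-1},y_j)$, so its share is $y_j-y_{j-1}$. As in [12], a share may exceed 1. A *ring scheme* is a layout together with a rule, possibly randomized, that sends each access to a holder of the record.

The *price* $\rho(\sigma)$ is the least number with the following property. For every workload and every fractional scheme, there is a ring scheme on $\sigma$ with the same number of copies, the same loads, and communication cost at most $\rho(\sigma)D$. Since the loads agree, the same factor bounds the total cost for every choice of the $g_j$.

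In [12] the ring also governs routing: an access is *forwarded* from each node to its successor until it reaches a holder. We study this rule on physical rings in section 5.2. On general networks it has unbounded cost under every ordering, as the following example shows.

Take a path of four nodes with link costs $1,M,1$, unit rates and $m=2$. Dividing one copy evenly within each end pair gives unit loads and $D=2$. A ring scheme with these loads has all shares at least $1/4$, because $\Lambda_j\le\lambda x_j$. In any ring, each pair contains a node whose successor is in the other pair. These two nodes hold at most $3/2$ in total, so forwarding sends traffic at least $1/2$ across the link of cost $M$.

## 4. The Price of a Ring in an Arbitrary Network

### 4.1 Approach

Two pairs $\{a,b\}$ and $\{u,v\}$ *cross* if their four nodes are distinct and alternate around the ring. Their *gap* is the least distance from a node of one pair to a node of the other. The *crossing ratio* of the ring is

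$$\chi(\sigma)=\max_{\{a,b\},\{u,v\}\text{ crossing}}\ \frac{\operatorname{gap}(\{a,b\},\{u,v\})}{d(a,b)+d(u,v)}, \tag{3}$$

with $\chi=0$ if $N<4$. A partition of the nodes into groups is *noncrossing* if no pair within one group crosses a pair within another.

Noncrossing partitions fit the layout well. Suppose each group receives shares totalling one copy. The nodes between two consecutive members of a group then hold a whole number of copies. The second member therefore resumes the file exactly where the first stopped, and every group holds the entire file. If the shares in a group are proportional to the desired loads, those loads can be reproduced exactly.

It remains to find at most $m$ noncrossing groups that are compact in the network. Assigning nodes to their nearest centers gives compact groups, but they may cross. Merging crossing groups may join long chains of them. We therefore uncross the assignments one distance scale at a time, and give priority to the smaller scales.

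### 4.2 Statement of the Construction

Given a ring and a fractional scheme, place the nodes on a circle in ring order and proceed as follows.

1. *Centers.* Choose a set $S$ of at most $m$ centers by rounding (1) as a $k$-median solution.
2. *Uncrossing.* For each integer $t$, take the nodes with $2^{t-1}<d(j,S)\le2^t$. Reassign them to centers so that their chords do not cross one another (Lemma 4).
3. *Grouping.* In order of increasing $t$, draw each chord from its node towards its center, stopping when it reaches a center or a segment from a smaller scale. The connected pieces of the drawing are the groups.
4. *Allocation.* Divide one copy within each loaded group in proportion to the loads. Send each access to the group of the node that served it in the fractional scheme.

### 4.3 Properties

The construction preserves every load. Theorem 1 bounds its communication cost and gives a matching obstruction:

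$$\max\{1,\chi/2\}\ \le\ \rho(\sigma)\ \le\ 129+256\chi .$$

Thus the price, a supremum over all workloads and all competing schemes, can be estimated within a constant factor by inspecting $O(N^4)$ quadruples. The lower bound does not depend on demanding exactly equal loads. It also holds for the total M/M/1 cost when service rates may differ between nodes.

Steps 2 to 4 take polynomial time. Our constants use an existence result [2] in step 1. Using the randomized polynomial-time rounding of [5] gives $137+272\chi$ in expectation.

### 4.4 Choosing the Ring

Theorems 2 and 3 show how the price depends on what the designer knows.

If only the topology is known, a ring with price bounded over all link costs exists exactly when the network is outerplanar. This includes all trees.

If the link costs are known as well, price $O(N)$ is always attainable, and some planar networks allow nothing better. Drawing the ring at random reduces the expected ratio for each workload to $O(\log N)$, which is also best possible.

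If the workload and the competing scheme are known, the groups can be made consecutive on the ring. The ratio is then at most 9 on every network.

## 5. Physical Rings

### 5.1 No Loss on Any Link

Suppose the network is a cycle or a path, and the ring follows its physical order. Theorem 4 converts every fractional scheme into a ring scheme with the same loads and no more traffic on any link in either direction. The layout is therefore optimal for every objective that depends on the loads and is nondecreasing in the link traffics. This covers link capacities and link delays as well as (2).

The conversion assigns each node a window of unit length on the tape. It then moves the boundaries until each node receives its prescribed load, as in one-dimensional monotone transport. Every other topology has link costs for which all rings have price at least $4/3$.

### 5.2 The Forwarding Rule

Now suppose that accesses can travel in only one direction around a physical ring, and that they are forwarded to the first holder. The shares $x$ then determine the whole scheme. This is our formalization of the cost that [12] describes by an example, and on which their iteration was seen to oscillate.

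This cost need not be convex. Let $N=m=2$ and $x=(1+t,1-t)$, let $c_j$ be the cost of the link leaving $j$, and put $\Delta=g_1'(\lambda_1)-g_2'(\lambda_2)$. The left and right derivatives at $t=0$ are $\lambda_1(\Delta-c_1)$ and $\lambda_2(\Delta+c_2)$. The first exceeds the second for identical M/M/1 servers with $\lambda_1>\lambda_2$ and cheap links.

Nevertheless, Theorem 5 shows that the model has two properties resembling the welfare theorems of economics.

- *Every allocation is efficient.* No fractional scheme with the same total storage and loads has less traffic on any link.
- *Every division of the load is attained* by some allocation.

For convex delay costs it follows that the cost is a convex function of the loads. If all rates are positive, a local minimum of finite cost with no share above 1 is then globally optimal, even among fractional schemes.

The restriction on shares is needed. With $N=2$ and $m=3$ the cost is constant near $(3/2,3/2)$, but this point is not optimal when $\Delta>c_1$.

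The optimal cost is also convex in $m$. This bears on the question in [12] of how many copies to keep. With a fixed charge per copy, one may start from one copy and stop at the first addition that does not lower the total.

## 6. Conclusions and Future Work

For uniform read traffic sent directly to holders, the cost of the end-to-end layout is governed by the crossing ratio of the ring. The layout is lossless on a physical ring, and within a constant factor of optimal on any network when the ordering may follow the workload.

Several questions remain.

- The constants in Theorem 1 are far apart, as are the bounds 2 and 9 in Theorem 3.
- We can estimate the price of a given ring, but we have no efficient way to find a ring whose crossing ratio is within a constant of the least possible.
- Theorem 5 describes the minima of the forwarding model. It does not prove convergence of the iteration in [12], but it suggests looking for a decentralized algorithm that exchanges loads instead of shares.
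- Updates, which must reach every copy of a record, are outside our model.

## 7. Appendix: Mathematical Derivations

Our first two lemmas reduce the upper bound to a clustering problem. In both, we fix a fractional scheme with loads $\Lambda_j$ and communication cost $D$.

**LEMMA 1:** There is a nonempty set $S$ of at most $m$ nodes with $\sum_j\Lambda_j\,d(j,S)\le4D$.

**PROOF:** After shares above 1 are truncated, (1) gives a feasible solution of value $D$ to the natural linear relaxation of the metric $m$-median problem with client weights $\lambda_i$. This relaxation has integrality gap at most 3 [2]. (Real weights follow from unit weights by duplicating clients and taking limits.) Hence some $S$ with $|S|\le m$ has $\sum_i\lambda_id(i,S)\le3D$, and

$$\sum_j\Lambda_jd(j,S)\le\sum_{i,j}\lambda_if_{ij}\bigl(d(i,j)+d(i,S)\bigr)\le4D. \qquad\blacksquare$$

**LEMMA 2:** Take a noncrossing partition into at most $m$ groups, each with a designated center, and let $s^*(j)$ be the center of the group of $j$. There is a ring scheme with $m$ copies, loads $\Lambda_j$, and communication cost at most

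$$D+2\sum_j\Lambda_j\,d(j,s^*(j)).$$

**PROOF:** In each group $G$ of positive total load $\Lambda(G)$, give node $j$ a piece of length $\Lambda_j/\Lambda(G)$. Give the other groups nothing. Lay out the pieces in the order $1,\dots,N$, and append the remaining whole copies to the share of node $N$.

Let $j<j'$ be consecutive members of $G$. Any other group with a member between them lies entirely between them, since the partition is noncrossing. The intervening shares therefore sum to an integer. So the pieces of a loaded group are consecutive modulo 1 and contain each record exactly once.

For each access, node $i$ chooses $j$ with probability $f_{ij}$, independently of the record. It sends the access to the member $j'$ of the group of $j$ whose piece contains the record. (Nodes of rate zero may use any rule.) Group $G$ receives uniformly distributed accesses at rate $\Lambda(G)$, so $j'$ receives load $\Lambda_{j'}$. Finally,

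$$d(i,j')\le d(i,j)+d(j,s^*(j))+d(j',s^*(j')).$$

Each node occurs at the rate of its load both in the role of $j$ and in the role of $j'$. Summing over accesses gives the bound. ∎

Now place the nodes on a circle in ring order. A *chord* is a straight segment joining two nodes, and its *length* is their network distance. Two chords meet exactly when they cross or share an endpoint. A family of chords is *connected* if its union is. We use a standard consequence of the Jordan curve theorem:

> (J) If $\{a,b\}$ and $\{u,v\}$ cross, then any connected finite union of segments in the disk containing $a$ and $b$ meets any such union containing $u$ and $v$.

**LEMMA 3:** If nodes $p$ and $p'$ are endpoints in a connected family of chords of total length $\ell$, then $d(p,p')\le(1+2\chi)\ell$.

**PROOF:** Choose distinct chords $e_1,\dots,e_q$ of the family such that $p\in e_1$, $p'\in e_q$, and consecutive chords meet. Let their lengths be $\ell_1,\dots,\ell_q$. Some endpoint of $e_h$ is within $\chi(\ell_h+\ell_{h+1})$ of an endpoint of $e_{h+1}$. This follows from (3) if they cross, and is trivial if they share an endpoint. The triangle inequality gives $d(p,p')\le(1+2\chi)\sum_h\ell_h$. ∎

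The next lemma uncrosses an assignment. It does not involve distances.

**LEMMA 4:** Let $S$ and $U$ be disjoint sets of nodes, and let $E$ contain one chord from each $j\in U$ to a node of $S$. There is a map $s':U\to S$ such that

(i) two of the chords $j\,s'(j)$ meet at most in a common endpoint in $S$;

(ii) for each $j\in U$, both $j$ and $s'(j)$ are endpoints in some connected family of at most four chords of $E$.

**PROOF:** Regard the nodes as the points $1,\dots,N$ of a line, and associate with each chord the closed interval between its endpoints. The word "meet" will continue to refer to chords in the disk. Note that a chord meets $e$ if one of its endpoints is in the interval of $e$ and the other is not in the interior of that interval.

Apply the following procedure to an interval $I$, beginning with the whole line. Among the intervals of $E$ contained in $I$, choose a minimal subfamily with the same union. Within one component of this union, list the chosen intervals from left to right as $e_h=[l_h,r_h]$, $h=1,\dots,q$. Minimality and connectedness give

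$$l_h<l_{h+1}\le r_h<r_{h+1},\qquad r_h<l_{h+2},$$

whenever the indices exist. In particular, consecutive chords meet.

For each odd $h$ define a *territory* $T$ with *guard* $e_h$. It is $[l_h,l_{h+2})$ if $h+2\le q$, and $[l_h,r_q]$ otherwise. These territories partition the component. Each contains its guard, and any part of it to the right of $r_h$ lies in $e_{h+1}$. Removing $l_h$ and $r_h$ from $T$ leaves two *cells*, namely $(l_h,r_h)$ and the possibly empty $T\cap(r_h,\infty)$. Apply the procedure recursively to each cell. The recursion ends because a cell contains fewer intervals of $E$ than $I$ does.

Any two territories are disjoint or nested. The *class* of $T$ is the set of nodes for which $T$ is the smallest territory containing them. Every $j\in U$ belongs to a class, and both endpoints of a guard belong to the class of its territory. Define $s'(j)$ to be the endpoint in $S$ of the guard of the class of $j$. Of any two classes, one lies in an interval containing no node of the other. Chords within different classes are therefore disjoint, while the new chords within one class all end at the same node of $S$. This proves (i).

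For (ii), let $j$ belong to the class of $T$, with guard $e_h$. Let $e\in E$ be the chord of $j$, and let $s$ be its other endpoint. It suffices to show that $e$ meets one of $e_h,e_{h+1},e_{h+2}$. This is clear if $j$ is an endpoint of $e_h$. Otherwise $j$ lies in a cell $K$ of $T$. Then $s\notin K$, since otherwise the recursion would have placed $j$ in a smaller territory.

If $K=(l_h,r_h)$, then $e$ meets $e_h$. If $K$ is the other cell, then $j$ lies in the interval of $e_{h+1}$. Either $e$ meets $e_{h+1}$, or $l_{h+1}<s<r_{h+1}$. In the latter case, since $s\notin K$, there are two possibilities.

- $s\le r_h$. Then the interval of $e_h$ contains $s$ but not $j$, so $e$ meets $e_h$.
- $h+2\le q$ and $s\ge l_{h+2}$. Then the interval of $e_{h+2}$ contains $s$ but not $j$, so $e$ meets $e_{h+2}$. ∎

We now combine the scales. The factor $\chi$ is paid only once, because Lemma 3 is applied only at the end.

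**LEMMA 5:** For every nonempty set $S$ of nodes there is a noncrossing partition with exactly one node of $S$ in each group such that, with that node as center,

$$d(j,s^*(j))\le16(1+2\chi)\,d(j,S)\qquad\text{for every node } j.$$

**PROOF:** Join each $j\notin S$ to a nearest node of $S$, and call these chords *original*. For each integer $t$ let $U_t=\{j:2^{t-1}<d(j,S)\le2^t\}$. Apply Lemma 4 to each $U_t$ with its original chords, obtaining *new* chords $j\,s'(j)$ of scale $t$.

Begin a drawing with the points of $S$, and process the nonempty $U_t$ in increasing order of $t$. Let $Z$ be the drawing before stage $t$. For each $j\in U_t$, add the part of its new chord from $j$ up to the first point of $Z$. Such a point exists because $s'(j)\in Z$.

By Lemma 4(i), the segments added in one stage are disjoint outside $Z$, and each touches $Z$ in one point. So no components merge, and every component of the final drawing contains exactly one node of $S$. Let the groups be the node sets of the components. They are noncrossing by (J).

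Fix $j\in U_t$. Its segment ends either at $s'(j)$ or on a segment of smaller scale. Following the segments gives new chords $b_1,\dots,b_q$ of strictly decreasing scales such that $j\in b_1$, $s^*(j)\in b_q$, and consecutive chords meet.

Replace each $b_h$ by the family of at most four original chords given by Lemma 4(ii). Consecutive families meet, by (J) if the new chords cross and trivially if they share an endpoint. We obtain a connected family containing $j$ and $s^*(j)$, of total length at most

$$\sum_{t'\le t}4\cdot2^{t'}=8\cdot2^t<16\,d(j,S).$$

Lemma 3 completes the proof. ∎

For the lower bound, associate with two disjoint pairs $\{a,b\}$ and $\{u,v\}$ the following *test scheme*. The four nodes have rate 1, all others have rate 0, and $m=2$. Each pair divides one copy evenly and reads only from that copy. The four loads are 1, and $D=d(a,b)+d(u,v)$.

**LEMMA 6:** If the pairs cross and have gap $\gamma$, then every ring scheme with two copies and the rates and loads of the test scheme has communication cost at least $\gamma/2$.

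**PROOF:** Let the cyclic order be $a,u,b,v$. Call a record *good* if both pairs hold it, and let $\beta$ be the measure of the other records. The two copies of a record are diametrically opposite on the tape. So a good record has one of the four types $au$, $ub$, $bv$, $va$, according to its holders.

Types $au$ and $bv$ cannot both occur, because a diameter from the piece of $a$ to the piece of $u$ leaves the pieces of $b$ and $v$ in one open half of the tape. Likewise $ub$ and $va$ cannot both occur. The types that do occur therefore involve at most three nodes, and one of the four nodes holds no good record. Its load is 1 and is at most $4\beta$, so $\beta\ge1/4$.

Each record that is not good is missing from at least one pair. Accesses therefore leave their own pair at total rate at least $2\beta$. The remaining nodes have no load, so these accesses go to the other pair, at total cost at least $2\beta\gamma\ge\gamma/2$. ∎

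**THEOREM 1:** For every network and every ring $\sigma$,

$$\max\{1,\chi(\sigma)/2\}\le\rho(\sigma)\le129+256\,\chi(\sigma).$$

**PROOF:** Lemmas 1, 5 and 2 give a ring scheme with the required loads and communication cost at most

$$D+2\cdot16(1+2\chi)\cdot4D=(129+256\chi)D.$$

Lemma 6, applied to pairs attaining (3), gives $\rho\ge\chi/2$. Putting all the demand at one node and all the load at another gives $\rho\ge1$. ∎

The bound $\chi/2$ carries over to the total M/M/1 cost. Take $\mu_j=1+\eta$ at the four nodes, $\mu_j=\eta$ elsewhere, and $k=\eta^2$. The test scheme has total cost $D+4\eta$. In a ring scheme of finite cost, the other nodes carry at most $N\eta$ in total, and each of the four carries at least $1-N\eta$. The proof of Lemma 6 then gives $\beta\ge(1-N\eta)/4$ and cost at least $(2\beta-N\eta)\gamma$. Now let $\eta\to0$.

The next theorem concerns rings chosen without knowledge of the workload.

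**THEOREM 2:**

(a) If no two links of the network cross in $\sigma$, then $\rho(\sigma)\le257$ for all positive link costs. Otherwise $\rho(\sigma)$ is unbounded as the link costs vary. A ring of the first kind exists exactly when the network is outerplanar.

(b) Every network has a ring of price at most $128N+1$. For infinitely many $N$ there is a planar network with unit link costs in which every ring has price at least $N/24$.

(c) Every network has a probability distribution on rings with this property: for each fixed workload and fractional scheme, the best ring scheme with the same loads and number of copies has expected communication cost $O(\log N)\,D$. For infinitely many $N$ there are networks on which every distribution has expected ratio $\Omega(\log N)$ against some test scheme.

**PROOF:** (a) Suppose no links cross, and draw them as chords. By (J), cheapest paths joining two crossing pairs share a node. This node is within $d(a,b)/2$ of one pair and within $d(u,v)/2$ of the other. Hence $\chi\le1/2$, and Theorem 1 applies.

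If two links cross, give them cost 1 and all other links cost $M$. Then $\chi\ge M/2$. The last assertion is the standard characterization of outerplanar graphs by one-page embeddings [3].

(b) Take a minimum spanning tree of the metric $d$, and a ring in which its edges do not cross. Every edge on the tree path from $a$ to $b$ has length at most $d(a,b)$, so this path has length at most $(N-1)d(a,b)$. The argument of (a), applied to tree paths, gives $\chi\le(N-1)/2$.

For the lower bound, replace each edge of $K_4$ by a path of $\ell$ unit links, so that $N=6\ell-2$. In any ring, the four branch nodes form two crossing pairs. The paths joining these pairs are at distance $\ell$ from each other, and by (J) a link of one crosses a link of the other. Hence $\chi\ge\ell/2$ and $\rho\ge\ell/4\ge N/24$.

(c) By [9] there is a random weighted tree $T$, with the nodes as leaves, such that $d_T\ge d$ and $\mathbb E\,d_T(i,j)=O(\log N)\,d(i,j)$ for all $i,j$. Order the leaves as in a plane drawing of $T$. As in (a), this ring has crossing ratio at most $1/2$ for the metric $d_T$. Theorem 1 gives a ring scheme whose cost under $d_T$, and hence under $d$, is at most $257\sum\lambda_if_{ij}d_T(i,j)$. Now take expectations.

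For the lower bound, take 3-regular expanders with unit link costs. Every cut with at least $N/3$ nodes on each side has $\Omega(N)$ links. The square of the least size of such a cut is $O(\mathrm{cr}+\sum_j\deg(j)^2)$, where $\mathrm{cr}$ is the crossing number [16]. So every ring has $\Omega(N^2)$ crossing pairs of links.

Only $O(N^{3/2})$ pairs of links have gap below $\frac12\log_2N$, and there are $O(N^2)$ pairs in all. By averaging, under any distribution on rings some two links with gap at least $\frac12\log_2N$ cross with probability $\Omega(1)$. Their test scheme has $D=2$, and Lemma 6 gives expected cost $\Omega(\log N)$. ∎

**THEOREM 3:** For every network, workload and fractional scheme, some ring carries a ring scheme with the same loads and number of copies and with communication cost at most $9D$. The factor 9 cannot be replaced by any number below 2.

**PROOF:** Take $S$ from Lemma 1, group the nodes by nearest center, and list the groups one after another. Lemma 2 gives cost at most $D+2\cdot4D$.

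For the lower bound, let $m\ge2$, and let a hub be joined to $m+1$ leaves by links of cost 1. Any other links have cost 2. Give the leaves rate 1 and all other nodes rate 0. Store $1-1/m$ at each leaf and $1/m$ at the hub, and let each leaf read from itself and the hub. This fractional scheme has $D=(m+1)/m$.

In a ring scheme each record has at most $m$ holders. If the hub is among them, at least two leaves lack the record and pay at least 1 each. Otherwise some leaf lacks it and pays at least 2. So the cost is at least 2, and the ratio is at least $2m/(m+1)$. ∎

We turn to physical rings. The *traffic* on a directed link is the rate of accesses sent across it, and $z^+$ denotes $\max\{z,0\}$.

**THEOREM 4:** Let the network be a cycle or a path, and let $\sigma$ be its physical order. For every fractional scheme, routed in any way, there is a ring scheme on $\sigma$ with the same loads and number of copies, and a routing of it with no more traffic on any directed link. In particular $\rho(\sigma)=1$. Every other connected graph has link costs for which every ring has price at least $4/3$.

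**PROOF:** A path may be treated as a cycle with an unused link, and we may assume that the given routes are simple. Unroll the cycle onto the integers. The scheme and its routing then give numbers $f_{ij}=f_{i+N,j+N}$, zero unless $|i-j|<N$, where $j>i$ means forward travel and $j<i$ backward travel. We still have $f_{ij}\le x_j$ and $\sum_jf_{ij}=1$. The forward and backward traffics between $e$ and $e+1$ are

$$R_e=\sum_{i\le e<j}\lambda_if_{ij},\qquad L_e=\sum_{j\le e<i}\lambda_if_{ij}.$$

The net traffic $n_e=R_e-L_e$ satisfies

$$n_e-n_{e-1}=\lambda_e-\Lambda_e. \tag{4}$$

*Windows.* Choose boundaries with $y_j-y_{j-1}=x_j$. Give node $i$ the window $W_i=[w_i,w_i+1)$, where $w_i=y_{i-1}-\sum_{j<i}f_{ij}$. Each window contains every record once, and $W_{i+N}=W_i+m$. For real $z$ put

$$\hat R_e(z)=\sum_{i\le e}\lambda_i\,\bigl|W_i\cap[z,\infty)\bigr|,\qquad \hat L_e(z)=\sum_{i>e}\lambda_i\,\bigl|W_i\cap(-\infty,z)\bigr|.$$

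These sums have finitely many nonzero terms. Since $f_{ij}\le x_j$, we have $w_i+1-y_e\le\sum_{j>e}f_{ij}$ for $i\le e$, and $y_e-w_i\le\sum_{j\le e}f_{ij}$ for $i>e$. Hence

$$\hat R_e(y_e)\le R_e,\qquad \hat L_e(y_e)\le L_e. \tag{5}$$

*New boundaries.* The function $H_e=\hat R_e-\hat L_e$ is continuous and nonincreasing, and it runs from $+\infty$ to $-\infty$. It satisfies $H_e=H_{e-1}+\lambda_e$, and

$$H_e(z)-H_e(z')=\sum_{i\in\mathbb Z}\lambda_i\,\bigl|W_i\cap[z,z')\bigr|\qquad\text{for }z\le z'. \tag{6}$$

Let $z_e$ be the least solution of $H_e(z)=n_e$. By periodicity $z_{e+N}=z_e+m$. For $z<z_{e-1}$, equation (4) gives

$$H_e(z)>n_{e-1}+\lambda_e=n_e+\Lambda_e\ge n_e,$$

so $z_e\ge z_{e-1}$. Thus the $z_e$ form a layout of $m$ copies. Let node $i$ read each position of $W_i$ from the node that now holds it, travelling along the unrolled line.

*Loads and traffic.* By (6) and (4), the load at $e$ is

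$$H_e(z_{e-1})-H_e(z_e)=n_{e-1}+\lambda_e-n_e=\Lambda_e.$$

The new traffics between $e$ and $e+1$ are $\hat R_e(z_e)$ and $\hat L_e(z_e)$. Their difference is still $R_e-L_e$, so both have changed by the same amount. If $z_e\ge y_e$, then $\hat R_e(z_e)\le\hat R_e(y_e)\le R_e$ by (5). If $z_e\le y_e$, then $\hat L_e(z_e)\le\hat L_e(y_e)\le L_e$. In either case the common change is not positive. Starting from cheapest routes gives $\rho(\sigma)=1$.

Any other connected graph has a node of degree at least 3. The example in the proof of Theorem 3, with $m=2$, gives the ratio $4/3$. ∎

Finally, consider a unidirectional physical ring. All accesses, in every scheme, travel forward, and link $j$ leads from $j$ to $j+1$ at cost $c_j$. An *allocation* is a vector $x\ge0$ with sum $m$. Under forwarding, node $i$ reads the positions $[y_{i-1},y_{i-1}+1)$. The loads $\Lambda(x)$ are continuous in $x$, and the traffic on link $j$ is

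$$F_j(x)=\sum_{i=j-N+1}^{j}\lambda_i\bigl(1-(y_j-y_{i-1})\bigr)^+. \tag{7}$$

The total cost is $C(x)=\sum_jc_jF_j(x)+\sum_jg_j(\Lambda_j(x))$.

**THEOREM 5:** On a unidirectional ring with forwarding, the following hold.

(a) For every allocation $x$, every fractional scheme with total storage $m$ and loads $\Lambda(x)$ has traffic at least $F_j(x)$ on every link $j$.

(b) Every nonnegative vector with sum $\lambda$ equals $\Lambda(x)$ for some allocation $x$.

(c) If the $g_j$ are convex, then $C(x)=\Phi(\Lambda(x))$ for a convex function $\Phi$. The infimum of $C$ equals the infimum over all fractional schemes, and it is a convex function of the integer $m$.

(d) If the $g_j$ are convex and all $\lambda_i>0$, then every local minimum of $C$ that has finite cost and all $x_j\le1$ is a global minimum.

**PROOF:** (a) We use a maximum principle. Let the fractional scheme have shares $x'$, corresponding boundaries $y'$, and traffics $F'_j$. Node $i$ can read at most $y'_j-y'_{i-1}$ from nodes $i,\dots,j$, and the rest must cross link $j$. Thus $F'_j\ge F_j(x')$.

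Both $F'$ and $F(x)$ satisfy the conservation law (4) with the same loads, so $F'_j-F_j(x)$ does not depend on $j$. Choose $j$ to maximize the periodic sequence $y_j-y'_j$. Then $y_j-y_{i-1}\ge y'_j-y'_{i-1}$ for every $i$, and (7) gives $F_j(x)\le F_j(x')\le F'_j$. The common difference is therefore nonnegative.

(b) Let $\Lambda^*$ be the given vector, and consider the closed sets $A_j=\{x:\Lambda_j(x)\ge\Lambda^*_j\}$ in the simplex of allocations. If $x$ is supported on a set $J$, then $\sum_{j\in J}\Lambda_j(x)=\lambda\ge\sum_{j\in J}\Lambda^*_j$. So the face spanned by $J$ is covered by the $A_j$ with $j\in J$. By the Knaster–Kuratowski–Mazurkiewicz lemma [11], closed sets with this property have a common point. At that point $\Lambda(x)\ge\Lambda^*$, and equality follows because the sums agree.

(c) Let $\Phi(\Lambda)$ be the least total cost of a fractional scheme with loads $\Lambda$. It is convex, since (1), the loads and the communication cost are linear in $(x,f)$. By (a), $C(x)=\Phi(\Lambda(x))$, and by (b) the two infima agree. The average of fractional schemes with $m-1$ and $m+1$ copies is a fractional scheme with $m$ copies and at most their average cost. This gives convexity in $m$.

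(d) Let all $x_j\le1$. We first show that $\Lambda(x')=\Lambda(x)$ implies $x'=x$. Applying (a) in both directions gives $F(x')=F(x)$. Let $j$ maximize $y_j-y'_j$. Each term of $F_j(x)$ in (7) is at most the corresponding term of $F_j(x')$, so the terms are equal. Since $x'_j\le x_j\le1$ and $\lambda_j>0$, the term $i=j$ gives $x'_j=x_j$. Then $j-1$ is also a maximizer, and continuing around the ring gives $x'=x$.

Now suppose that $C(\bar x)<C(x)<\infty$ for some allocation $\bar x$. For $0<\epsilon<1$, use (b) to choose $x^\epsilon$ with

$$\Lambda(x^\epsilon)=(1-\epsilon)\Lambda(x)+\epsilon\Lambda(\bar x).$$

By (c), $C(x^\epsilon)<C(x)$. Every limit point of $x^\epsilon$ as $\epsilon\to0$ has loads $\Lambda(x)$ and therefore equals $x$. The simplex is compact, so $x^\epsilon\to x$, and $x$ is not a local minimum. ∎
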